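# Minimal encouragement designs for separating full compliers from movers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment has $T$ parts, a binary instrument mixes the individuals it shifts from no treatment to full treatment (full compliers) with those it shifts through only some parts (movers). We ask how many randomized encouragement arms are needed to learn the full treatment effect of the full compliers. We assume monotonicity, exclusion, a bounded outcome, a known positive lower bound on the share of full compliers, and that encouraging one part does not change take-up of another. If always-taking and never-taking each occur in at most $r$ spells, there is a unique smallest design that point-identifies the effect. It has order $T^r$ arms for fixed $r$, and all $2^T$ arms if spells are unrestricted. Attaining any fixed positive worst-case width below that of a binary instrument takes only $(T/r)^{\Theta(\sqrt r)}$ arms, up to a factor $T$. For fixed $r$ and all but finitely many widths, we find the exact power of $T$ for both arms and observations.

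## 1 Introduction

This paper studies how many values a randomized instrument must take to reveal the effect of a complete treatment program. Programs such as insurance coverage or job training consist of many parts, and an offer of treatment can change take-up of some parts but not others. Nibbering and Oosterveen (2023) call the individuals who respond in this way movers. They call those who go from no treatment to full treatment full compliers. In their Medicaid application, the estimated share of movers is 0.138 and that of full compliers is 0.115.

With two parts and one binary instrument, Nibbering and Oosterveen bound the full treatment effect averaged over both groups. They also remark that one instrument cannot single out the full compliers, whereas one instrument per part can, provided that each affects only its own part (Blackwell, 2017). For two parts, this is a choice between two arms and four. For two years of monthly enrollment, it is a choice between two arms and more than sixteen million. We ask what can be learned between these extremes.

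We maintain the usual instrumental variable (IV) assumptions, Blackwell's treatment exclusion restriction, an outcome in $[0,1]$, and a share of full compliers of at least $p$. The answer then depends on how often movers enter and leave. Suppose each individual has at most $r$ spells of enrollment when never encouraged, and at most $r$ gaps in enrollment when always encouraged.

Our first result lists the arms that are necessary and sufficient for point identification. With 24 parts and $r=1$ there are 96 of them. If treatment status switches at most once in each of the two extreme arms, as for late-adopters and dropouts, six arms suffice for any number of parts. Without a restriction on spells, none of the $2^T$ arms can be left out.

Our second result shows that bounds can be far cheaper than point identification. For any fixed positive width below that of a single instrument, the smallest design has $(T/r)^{\Theta(\sqrt r)}$ arms, up to a factor $T$. Widths are measured in the worst case over populations. A more detailed version holds uniformly in $T$, $r$, $p$ and the target width, and determines the exponent up to a universal constant.

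Our third result gives exact exponents when $r$ is fixed and $T$ grows. The attainable width falls in steps, whose heights solve an explicit approximation problem. Step $k$ costs order $T^k$ arms and order $T^{2k}$ observations.

Three strands of literature are related. First, Blackwell and Pashley (2023) identify effects for full compliers from the complete factorial design, and Blackwell and Pashley (2024) give bounds from that design under weaker restrictions on take-up. Pashley and Bind (2019) study fractional factorial designs, which are usually justified by negligible outcome interactions. We leave those interactions unrestricted.

Second, Wang, Chan and Gao (2026) identify an effect for full compliers from two arms by imposing a hidden Markov model. *Designing encouragement experiments under partial identification* (2026) chooses arms to minimize worst-case width for a single binary treatment, and also treats identification as an approximation problem. We are not aware of earlier work on the number of arms that movers make necessary.

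Third, our tools come from polynomial approximation. The square root originates in approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn, Linial and Samorodnitsky, 1996), and the optimal dependence of the degree on the error is due to Buhrman et al. (1999). An experimenter pays for the number of monomials rather than for the degree. On inputs with at most $r$ ones, the standard Chebyshev construction has $T^{O(\sqrt r)}$ monomials at constant error (see Chandrasekaran et al., 2013). Chattopadhyay, Dahiya and Lovett (2025) record the corresponding bounds $2^{\Omega(\sqrt T)}$ and $2^{O(\sqrt T\log T)}$ for unrestricted inputs. Lemma 3 replaces the base $T$ by $T/r$, which matches the lower bound. Its use of walks on a sparse graph is inspired by quantum search (Szegedy, 2004; Aaronson and Ambainis, 2005).

Section 2 sets up the model. Section 3 treats point identification and Section 4 partial identification. Section 5 gives numerical illustrations, and Section 6 closes the paper.

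## 2 Full treatment effect and encouragement designs

### 2.1 Model and notation

The treatment has parts $[T]=\{1,\dots,T\}$, with $T\ge2$. An *arm* $z\subseteq[T]$ is the set of parts that are encouraged, and a *design* $\mathcal Z$ is a set of arms. The instrument $Z$ takes each value in $\mathcal Z$ with positive probability. An individual in arm $z$ takes the parts $D(z)\subseteq[T]$ and has potential outcomes $Y(z,d)$. We observe $Z$, $D=D(Z)$ and $Y=Y(Z,D)$. Complements $S^c$ are taken in $[T]$.

**Assumption 1 (Instrumental variable assumptions).**

1. (Independence) $Z$ is independent of the collection of all potential treatments and outcomes.
2. (Monotonicity) $D(z)\subseteq D(z')$ whenever $z\subseteq z'$.
3. (Exclusion and bounded response) $Y(z,d)=Y(d)\in[0,1]$.

**Assumption 2 (Treatment exclusion).** Whether $t\in D(z)$ depends on $z$ only through whether $t\in z$.

Let $A=D(\varnothing)$ be the parts that an individual always takes, and $N=D([T])^c$ the parts that the individual never takes. These sets are disjoint, and the two assumptions give
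$$D(z)=A\cup(z\setminus N). \tag{1}$$
The full compliers are $F=\{A=N=\varnothing\}$, with share $\pi_F$. The movers are those with $\varnothing\ne A\cup N\ne[T]$. For $T=2$ and $\mathcal Z=\{\varnothing,[T]\}$, these are the five complier groups of Nibbering and Oosterveen (2023).

A *spell* of $X\subseteq[T]$ is a maximal run of consecutive elements. Let $\rho(X)$ be the number of spells. Fix $p\in(0,1)$ and an integer $1\le r\le\lceil T/2\rceil$.

**Assumption 3 (Relevance and spells).** $\pi_F\ge p$, and $\rho(A)\le r$ and $\rho(N)\le r$ almost surely.

The choice $r=\lceil T/2\rceil$ leaves spells unrestricted. We write $B=T/r$ and note that $B\ge 3/2$.

### 2.2 Causal parameter and design criteria

Write $Y^1=Y([T])$ and $Y^0=Y(\varnothing)$. The parameter of interest is
$$\theta=\mathbb E[Y^1-Y^0\mid F].$$
By (1), no arm reveals $Y^1$ if $N\neq\varnothing$, and no arm reveals $Y^0$ if $A\ne\varnothing$. The full compliers are therefore the only group for which a design can reveal both outcomes.

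A *population* is a distribution of the potential variables that satisfies Assumptions 1–3. Two populations are *equivalent* under $\mathcal Z$ if they give the same distribution of $(D,Y)$ in each of its arms. The *width* of a design is the largest diameter of an identified set:
$$W(\mathcal Z)=\sup\{|\theta(P)-\theta(P')|:\ P\text{ and }P'\text{ are equivalent under }\mathcal Z\}.$$
The design point-identifies $\theta$ if $W(\mathcal Z)=0$. Let $m^*(\delta)$ be the fewest arms in a design with $W(\mathcal Z)\le\delta$.

Let $n^*(\delta)$ be the fewest independently sampled individuals that allow a confidence interval of length at most $\delta$ with 95% coverage in every population. Here all $2^T$ arms are available, and each individual's arm may depend on the data of earlier individuals.

## 3 Encouragement designs with movers

### 3.1 What a design can identify

Withholding encouragement for a set of parts isolates those who take these parts anyway.

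**Lemma 1 (Reduced forms).** *Under Assumptions 1 and 2, for every $S\subseteq[T]$ and bounded measurable $g$,*
$$\begin{aligned}
\mathbb E[g(Y)1\{D=[T]\}\mid Z=S^c]&=\mathbb E[g(Y^1)1\{N=\varnothing\}1\{S\subseteq A\}],\\
\mathbb E[g(Y)1\{D=\varnothing\}\mid Z=S]&=\mathbb E[g(Y^0)1\{A=\varnothing\}1\{S\subseteq N\}],
\end{aligned}$$
*whenever the arm on the left is in the design.*

We combine these reduced forms so that the movers cancel. Put $x_S(X)=1\{S\subseteq X\}$ and $x_t=x_{\{t\}}$. Every real function $q$ on the subsets of $[T]$ has a unique expansion
$$q=\sum_Sc_Sx_S,\qquad c_S=\sum_{X\subseteq S}(-1)^{|S\setminus X|}q(X). \tag{2}$$
The *size* of $q$ is the number of nonzero $c_S$, and its *weight* is $\|q\|=\sum_S|c_S|$. Its *arms* are the sets $S$ and $S^c$ with $c_S\neq0$.

We call $q$ an *$\varepsilon$-filter* if $q(\varnothing)=1$ and $|q(X)|\le\varepsilon$ whenever $1\le\rho(X)\le r$. The filter is *nonnegative* if $q\geq0$ on these sets.

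**Lemma 2 (Bounds from a filter).** *Let Assumptions 1–3 hold, and let $\mathcal Z$ contain the arms of an $\varepsilon$-filter $q$.*

1. *If $q$ is nonnegative, then $W(\mathcal Z)\le\varepsilon(1-p)/p$.*
2. *The identified quantity*
$$b=\sum_Sc_S\Big(\mathbb E[(Y-\tfrac12)1\{D=[T]\}\mid Z=S^c]-\mathbb E[(Y-\tfrac12)1\{D=\varnothing\}\mid Z=S]\Big)$$
*satisfies $|b-\pi_F\theta|\le\varepsilon(1-p)/2$.*
3. *If $p\delta>\varepsilon(1-p)$, then $n^*(\delta)\le2\big\lceil640\|q\|^2/(p\delta-\varepsilon(1-p))^2\big\rceil$.*

Appendix A proves both lemmas. Part 1 applies the contamination argument of Horowitz and Manski (1995) after filtering. The constant filter gives our benchmark.

**Proposition 1 (A single instrument).** *Under Assumptions 1–3, the design $\{\varnothing,[T]\}$ has width*
$$w_p=\min\{2,(1-p)/p\}.$$
*No design with fewer than $T$ arms has a smaller width.*

The proof is in Appendix B.

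### 3.2 Point identification

Let $\mathcal K_r$ be the family of subsets of $[T]$ that can be covered by at most $r$ adjacent pairs $\{t,t+1\}$.

**Theorem 1 (The smallest identifying design).** *Under Assumptions 1–3, a design point-identifies $\theta$ if and only if it contains $S$ and $S^c$ for every $S\in\mathcal K_r$. In that case*
$$\theta=\frac{\sum_{S\in\mathcal K_r}(-1)^{|S|}\big(\mathbb E[Y1\{D=[T]\}\mid Z=S^c]-\mathbb E[Y1\{D=\varnothing\}\mid Z=S]\big)}{\sum_{S\in\mathcal K_r}(-1)^{|S|}\,\mathbb P[D=\varnothing\mid Z=S]}. \tag{3}$$
*If $T>4r$, the smallest such design has $2|\mathcal K_r|$ arms, where*
$$|\mathcal K_r|=1+\sum_{j=1}^r\left[2^j\binom{T-j}{j}+2^{j-1}\binom{T-j}{j-1}\right]. \tag{4}$$

Appendix C contains the proof. Equation (3) is a ratio of a reduced form to a first stage. It shortens inclusion–exclusion by counting connected components, in the spirit of Naiman and Wynn (1992). For $r=\lceil T/2\rceil$, every set lies in $\mathcal K_r$, so the complete factorial design is necessary.

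Late-adopters and dropouts have even simpler histories.

**Proposition 2 (Late-adopters and dropouts).** *Let Assumptions 1–3 hold, and let each of $A$ and $N$ be a possibly empty initial or final segment of $[T]$. A design point-identifies $\theta$ in this class if and only if it contains*
$$\varnothing,\quad\{1\},\quad\{T\},\quad\{1\}^c,\quad\{T\}^c,\quad[T].$$

This is also proved in Appendix C. Only the encouragements for the first and last parts have to be varied separately.

## 4 Partial identification with fewer arms

Throughout this section the target width satisfies $0<\delta<w_p$, and
$$\eta=\frac{p\delta}{1-p}\in(0,1).$$
When $p\ge1/3$, this is the target width as a fraction of the width from a single instrument.

### 4.1 A square-root law

**Theorem 2 (Arms and observations).** *Let Assumptions 1–3 hold, let $0<\delta<w_p$, and put*
$$L=\min\Big\{r,\sqrt{r\log(1/\eta)}\Big\}.$$
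*There is a universal constant $C$ such that*
$$\max\Big\{T,\ (T/r)^{L/12}\Big\}\le m^*(\delta)\le T\,(T/r)^{C(1+L)}$$
*and*
$$\max\Big\{\frac1{p\delta},\ (T/r)^{L/24}\Big\}\le n^*(\delta)\le\frac{(T/r)^{C(1+L)}}{\big(p\delta(1-\eta)\big)^2}.$$

The proof is in Appendix E. It follows that $\log m^*(\delta)$ is within universal constant factors of $\log T+L\log(T/r)$. The exponent has order $\sqrt r$ at a fixed width. It reaches order $r$, as under point identification, only when $\eta$ is exponentially small in $r$.

The upper bounds rest on the following construction.

**Lemma 3 (Sparse filters).** *There is a universal constant $C$ with the following property. For every $\varepsilon\in(0,1)$ and $L=\min\{r,\sqrt{r\log(1/\varepsilon)}\}$, there is a nonnegative $\varepsilon$-filter with size at most $TB^{C(1+L)}$ and weight at most $B^{C(1+L)}$.*

Appendix D gives the construction. It places the parts on an expander graph and builds arms from parts that lie on short walks. Expansion prevents a mover's spells from crowding into one region of the graph, wherever they fall in calendar time.

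Setting $r=\lceil T/2\rceil$ in Theorems 1 and 2 gives the unrestricted case.

**Corollary 1 (Unrestricted spells).** *Let Assumptions 1 and 2 hold with $\pi_F\ge p$, and fix $p$ and $0<\delta<w_p$. Point identification takes $2^T$ arms, whereas $m^*(\delta)$ and $n^*(\delta)$ are both $\exp(\Theta(\sqrt T))$.*

Each lower bound compares two populations that have the same distribution of $(A,N)$ and a share $p$ of full compliers. The cost therefore comes from separating outcomes, and arises even with a strong first stage.

### 4.2 Exact exponents with few spells

For $0\le k\le r$, define
$$e_k(r)=\min\Big\{\max_{w\in\{1,\dots,r\}}|f(w)|:\ f\text{ is a polynomial of degree at most }k,\ f(0)=1\Big\}.$$
This is the value of a small linear program. It falls from $e_0(r)=1$ to $e_r(r)=0$.

**Theorem 3 (Exact exponents).** *Let Assumptions 1–3 hold, and fix $r$, $p$ and $0<\delta<w_p$. If $e_k(r)<\eta<e_{k-1}(r)$ for some $k\in\{1,\dots,r\}$, then, as $T\to\infty$,*
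$$m^*(\delta)=\Theta(T^k)\qquad\text{and}\qquad n^*(\delta)=\Theta(T^{2k}).$$
*The implied constants depend on $r$, $p$ and $\delta$.*

Appendix F contains the proof. The theorem covers every target in $(0,w_p)$ except at most $r-1$ values.

### 4.3 The role of the assumptions

The spell restriction concerns only observed paths in the two extreme arms. It can therefore be checked in an experiment with a single instrument. Treatment exclusion has a testable necessary condition: $D\cap S$ must have the same distribution in any two arms that agree on $S$.

Treatment exclusion cannot simply be dropped.

**Proposition 3 (No gain without treatment exclusion).** *If populations need only satisfy Assumptions 1 and 3, every design has width at least $w_p$.*

In the proof, given in Appendix B, individuals take later parts because they took the first. This is the mechanism behind the double exclusion restriction of Nibbering and Oosterveen (2023). Our designs suit programs in which take-up of each part responds to its own offer.

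## 5 Numerical illustrations

Table 1 evaluates Theorem 1 and Proposition 2 for one and two years of monthly enrollment.

**Table 1: Arms needed for point identification**

| Restriction on $A$ and $N$ | $T=12$ | $T=24$ |
|---|---:|---:|
| Initial or final segments | 6 | 6 |
| At most one spell each | 48 | 96 |
| At most two spells each | 448 | 2,032 |
| None | 4,096 | 16,777,216 |

For partial identification, take $r=3$ and $p=1/2$, so that a single instrument has width one. Linear polynomials satisfy $f(0)=\frac32f(1)-\frac12f(3)$, which gives $e_1(3)=1/2$. Quadratics satisfy $f(0)=3f(1)-3f(2)+f(3)$, which gives $e_2(3)=1/7$. Table 2 follows from Theorem 3.

**Table 2: Orders of magnitude for $r=3$ and $p=1/2$**

| Fixed target width | Arms | Observations |
|---|---|---|
| $1/2<\delta<1$ | $T$ | $T^2$ |
| $1/7<\delta<1/2$ | $T^2$ | $T^4$ |
| $0<\delta<1/7$ | $T^3$ | $T^6$ |

## 6 Conclusion

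Under the IV assumptions and treatment exclusion, the number of spells determines how costly it is to separate full compliers from movers. Late adoption and dropout require at most four arms beyond the usual two. With $r$ spells, the exponent in the number of arms has order $r$ for point identification and order $\sqrt r$ for a fixed worst-case width.

The constant in Theorem 2 is not optimized, and its designs serve to establish rates. The designs in Theorem 1 and Proposition 2 are explicit and exactly minimal. All the lower bounds concern the worst case, so a particular population may allow narrower bounds.

## A Proof Lemmas 1 and 2

By (1) and $A\cap N=\varnothing$, we have $D(S^c)=[T]$ exactly when $N=\varnothing$ and $S\subseteq A$. Likewise, $D(S)=\varnothing$ exactly when $A=\varnothing$ and $S\subseteq N$. Independence and exclusion give Lemma 1.

Multiplying by $c_S$ and summing shows that the arms of $q$ identify the signed measures
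$$\nu_1(\cdot)=\mathbb E[q(A)1\{N=\varnothing,\,Y^1\in\cdot\}],\qquad\nu_0(\cdot)=\mathbb E[q(N)1\{A=\varnothing,\,Y^0\in\cdot\}].$$
Let $Q_i$ be the distribution of $Y^i$ given $F$. Then
$$\nu_i=\pi_FQ_i+R_i,\qquad |R_1|([0,1])+|R_0|([0,1])\le\varepsilon(1-\pi_F), \tag{5}$$
because $\{N=\varnothing\ne A\}$ and $\{A=\varnothing\ne N\}$ are disjoint events outside $F$.

**Part 1.** Take two equivalent populations with $\pi_F\le\pi_F'$. Since $q$ is nonnegative, so are $R_i$ and $\tilde R_i=\nu_i-\pi_FQ_i'$. These two measures have the same mass, so
$$\pi_F\Big|\int y\,dQ_i-\int y\,dQ_i'\Big|=\Big|\int y\,dR_i-\int y\,d\tilde R_i\Big|\le R_i([0,1]).$$
Summing over $i$ gives $|\theta-\theta'|\le\varepsilon(1-\pi_F)/\pi_F\le\varepsilon(1-p)/p$.

**Part 2.** We have $b=\int(y-\frac12)\,d(\nu_1-\nu_0)$. Apply (5) and $|y-\frac12|\le\frac12$.

**Part 3.** The symmetric difference $D(z)\triangle z$ equals $(A\setminus z)\cup(N\cap z)$. If $z$ is uniform on all arms, each element of $A\cup N$ lies in this set independently with probability $1/2$. For every type $(A,N)$, therefore,
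$$\mathbb E_z\big[(-1)^{|D(z)\triangle z|}\big]=1\{A=N=\varnothing\}. \tag{6}$$

Put $\tau=(p\delta-\varepsilon(1-p))/4$, and take two samples of size $\lceil40\|q\|^2/\tau^2\rceil$.

In the first sample, assign uniform arms. By (6), the mean $\hat\pi$ of $(-1)^{|D\triangle Z|}$ is unbiased for $\pi_F$.

In the second sample, draw $S$ with probability $|c_S|/\|q\|$ and toss a fair coin.

- On heads, assign $S^c$ and record $2\|q\|\operatorname{sign}(c_S)(Y-\frac12)1\{D=[T]\}$.
- On tails, assign $S$ and record $-2\|q\|\operatorname{sign}(c_S)(Y-\frac12)1\{D=\varnothing\}$.

The mean $\hat b$ of these records is unbiased for $b$.

Since $c_\varnothing=1$, all records in both samples are bounded in absolute value by $\|q\|$. By Chebyshev's inequality, both estimation errors are at most $\tau$ with probability at least $0.95$. On that event, part 2 and $|\theta|\le1$ give
$$\left|\frac{\hat b}{\max\{\hat\pi,p\}}-\theta\right|\le\frac{2\tau+\varepsilon(1-p)/2}{p}=\frac\delta2.\qquad\blacksquare$$

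## B Proof Propositions 1 and 3

All lower bounds use one construction. For a real function $\phi$ on subsets of $[T]$, write $\hat\phi(S)=\sum_{X\supseteq S}\phi(X)$.

**Lemma 4 (Two populations).** *Let $\phi_1,\phi_0$ vanish on sets with more than $r$ spells. Suppose that $0\le\phi_i(\varnothing)\le p$ and*
$$\gamma=1-p-\sum_{X\neq\varnothing}\big(|\phi_1(X)|+|\phi_0(X)|\big)\ge0.$$
*Then there are populations $P_+$ and $P_-$ with*
$$\theta(P_+)-\theta(P_-)=\big(\phi_1(\varnothing)+\phi_0(\varnothing)\big)/p, \tag{7}$$
*whose observed distributions in arm $z$ have total variation distance*
$$\Delta_z=|\hat\phi_1(z^c)|+|\hat\phi_0(z)|.$$
*If (7) exceeds $\delta$ and $\Delta_z\le\Delta$ for all $z\subseteq[T]$, then $n^*(\delta)\ge\max\{0.9/\Delta,\ \gamma/(5\Delta^2)\}$.*

*Proof.* Let $P_\pm$ be the following mixture, where $X$ ranges over nonempty sets. All unspecified potential outcomes are zero.

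| Type $(A,N)$ | Probability | Outcomes under $P_\pm$ |
|---|---|---|
| $(\varnothing,\varnothing)$ | $p$ | $Y^1,Y^0$ independent Bernoulli with means $\frac12\pm\frac{\phi_1(\varnothing)}{2p}$ and $\frac12\mp\frac{\phi_0(\varnothing)}{2p}$ |
| $(X,\varnothing)$ | $\lvert\phi_1(X)\rvert$ | $Y^1=1\{\pm\phi_1(X)>0\}$ |
| $(\varnothing,X)$ | $\lvert\phi_0(X)\rvert$ | $Y^0=1\{\mp\phi_0(X)>0\}$ |
| $([T],\varnothing)$ | $\gamma/2$ | $Y^1$ is a fair coin |
| $(\varnothing,[T])$ | $\gamma/2$ | $Y^0$ is a fair coin |

The first row gives (7). The distribution of $D$ is the same under $P_+$ and $P_-$, and $Y=0$ under partial treatment.

By Lemma 1, the two cells $\{D=[T],Y=y\}$, $y\in\{0,1\}$, differ in probability by $\pm\hat\phi_1(z^c)$. The two cells $\{D=\varnothing,Y=y\}$ differ by $\pm\hat\phi_0(z)$. This gives $\Delta_z$.

Each of these four cells has probability at least $\gamma/4$. If $\gamma>0$, the chi-square divergence, and hence the Kullback–Leibler divergence, is at most $8\Delta_z^2/\gamma$.

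Suppose now that (7) exceeds $\delta$. An interval of length at most $\delta$ cannot contain both values of $\theta$. Coverage then forces total variation distance at least $0.9$ between the two experiments with $n$ individuals.

Couple the experiments one individual at a time, using the same arm while their histories agree. This bounds the distance by $n\Delta$. The chain rule for divergence and Pinsker's inequality bound it by $(4n\Delta^2/\gamma)^{1/2}$. Both bounds on $n$ follow. $\blacksquare$

**Proposition 1.** Lemma 2 with $q\equiv1$, together with $|\theta|\le1$, gives $W(\{\varnothing,[T]\})\le w_p$.

This design omits some arm $\{t_0\}$ and some arm $\{t_1\}^c$. So does every design with fewer than $T$ arms. Put $a=\min\{p,(1-p)/2\}$ and
$$\phi_i(X)=a\big(1\{X=\varnothing\}-1\{X=\{t_i\}\}\big).$$
Then $\hat\phi_i(S)=0$ unless $S=\{t_i\}$. Lemma 4 gives equivalent populations whose effects differ by $2a/p=w_p$. $\blacksquare$

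**Proposition 3.** Take the pair just constructed for the design $\{\varnothing,[T]\}$, with $t_0=t_1=T$. Redefine $D(z)$ to be $D([T])$ if $1\in z$, and $D(\varnothing)$ otherwise.

Assumptions 1 and 3 still hold, and both effects are unchanged. Every arm now reproduces one of the two extreme arms. The populations are therefore equivalent under every design. $\blacksquare$

## C Proof Theorem 1 and Proposition 2

**The family $\mathcal K_\ell$.** Let $1\le\ell\le r$. An adjacent pair meets at most one spell of a set. Hence every member of $\mathcal K_\ell$ has at most $\ell$ spells. The family is also closed under taking subsets.

To count it, split each spell of $S$ from the left into pairs and at most one final singleton. The number $j$ of pieces is the fewest pairs that cover $S$.

The starting points of the pieces are $j$ nonadjacent elements of $[T]$. Each starting point $t<T$ allows two choices, according to whether $t+1\in S$. There are $\binom{T-j}{j}$ sets of starting points that omit $T$, and $\binom{T-j}{j-1}$ that contain it. This proves (4), and also
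$$|\mathcal K_\ell|\le\sum_{j\le\ell}2^j\binom Tj\le(2eT/\ell)^\ell. \tag{8}$$
Members of $\mathcal K_r$ have at most $2r$ elements. If $T>4r$, none is the complement of another.

**Sufficiency.** The number of spells is
$$\rho=\sum_{t\le T}x_t-\sum_{t<T}x_tx_{t+1}. \tag{9}$$
Since $x_Sx_{S'}=x_{S\cup S'}$, a polynomial of degree at most $\ell$ in $\rho$ involves only $x_S$ with $S\in\mathcal K_\ell$.

The function $G_\ell=\prod_{i=1}^\ell(1-\rho/i)$ equals one at $\varnothing$. It vanishes on every nonempty subset of a member of $\mathcal K_\ell$. By (2),
$$G_\ell=\sum_{S\in\mathcal K_\ell}(-1)^{|S|}x_S. \tag{10}$$
Thus $G_r$ is a $0$-filter with the stated arms. Equation (5) gives $\nu_i=\pi_FQ_i$, which yields (3).

**Necessity.** Fix $S\in\mathcal K_r$ and put $\phi(X)=a(-1)^{|X|}1\{X\subseteq S\}$, with $a>0$ small enough for Lemma 4. Its support consists of sets with at most $r$ spells. By the binomial theorem, $\hat\phi(S')=0$ for every $S'\neq S$.

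If $S^c\notin\mathcal Z$, take $(\phi_1,\phi_0)=(\phi,0)$. If $S\notin\mathcal Z$, take $(0,\phi)$. In either case Lemma 4 gives $W(\mathcal Z)\ge a/p>0$. $\blacksquare$

**Proposition 2.** The function $q=1-x_1-x_T+x_{[T]}$ equals one at $\varnothing$ and vanishes on every nonempty initial or final segment. Its arms are those listed, and again $\nu_i=\pi_FQ_i$.

For necessity, repeat the preceding argument with $S=\varnothing$, $\{1\}$ and $\{T\}$. The resulting populations use only initial and final segments. $\blacksquare$

## D Proof Lemma 3

All constants in this appendix are universal. Since $B\ge3/2$, constant factors can be absorbed into powers of $B$. Both size and weight are subadditive and submultiplicative. We write $\|\cdot\|_2$ for Euclidean and operator norms.

**Step 1: a scalar polynomial.** For $j\ge2$, let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$, and put
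$$f_j(s)=\frac{1-\mathcal T_j(1-2s)}{2j^2s}=\prod_{i=1}^{j-1}\Big(1-\frac s{s_i}\Big),\qquad s_i=\sin^2(\pi i/j).$$
This is the Fejér kernel: $f_j(\sin^2\xi)=\sin^2(j\xi)/(j^2\sin^2\xi)$. We have $f_j(0)=1$ and
$$0\le f_j(s)\le\frac1{1+j^2s/10}\qquad(0\le s\le1). \tag{11}$$
To see this, note that the smallest root satisfies $4/j^2\le s_1\le10/j^2$. For $s\le s_1$, use $f_j(s)\le1-s/s_1$. For $s\ge s_1$, use $f_j(s)\le1/(j^2s)$.

**Step 2: an expander.** We use the Gabber–Galil theorem (Hoory, Linial and Wigderson, 2006, Theorem 8.2). It gives, for every square $V$, an 8-regular multigraph on $V$ vertices whose adjacency matrix $\Gamma$ has second largest eigenvalue at most $5\sqrt2$.

Choose a square $V$ with $T\le V\le4T$, and let $u=V^{-1/2}(1,\dots,1)^\top$. The eigenvalues of $(I+\Gamma/8)/2$ on $u^\perp$ lie in $[0,0.95]$. Some power $M$ of this matrix, with exponent $O(\log B)$, therefore satisfies
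$$\|Mg\|_2^2\le\frac r{4T}\|g\|_2^2\le\min\Big\{\frac14,\frac rV\Big\}\|g\|_2^2\qquad(g\perp u). \tag{12}$$
The matrix $M$ is symmetric and stochastic, with positive diagonal. Each row has at most $d=B^{O(1)}$ nonzero entries.

**Step 3: a matrix that detects spells.** Let $y_t=x_t-x_{t-1}x_t$ indicate that a spell starts at $t$. Here $x_0=0$, and $y_t=0$ for $t>T$. Define
$$J=\operatorname{diag}(y_1,\dots,y_V),\qquad H=\frac13\Big(I-M^2+\frac VrMJM\Big).$$
The matrix $H$ depends on $X$ and is positive semidefinite. At $X=\varnothing$ we have $Hu=0$.

Now let $w=\rho(X)\in\{1,\dots,r\}$. We claim that all eigenvalues of $H$ lie in $[w/(12r),1]$.

For the upper end, $J$ is a projection with $\|Ju\|_2^2=w/V$. By (12),
$$\|MJM\|_2=\|JM^2J\|_2\le\frac wV+\frac rV\le\frac{2r}V,$$
so $\|H\|_2\le1$.

For the lower end, write a unit vector as $v=\alpha u+g$ with $g\perp u$. Put $\beta=\sqrt{V/r}\,\|JMv\|_2$. From $JMv=\alpha Ju+JMg$ and (12), we get $|\alpha|\sqrt{w/r}\le\beta+\|g\|_2$. Therefore
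$$\frac wr=\frac wr\big(\alpha^2+\|g\|_2^2\big)\le2\beta^2+3\|g\|_2^2\le4\Big(\beta^2+\frac34\|g\|_2^2\Big)\le12\,v^\top Hv.$$
This proves the claim.

Define $h_j(X)=u^\top f_j(H)u$. The claim and (11) give
$$h_j(\varnothing)=1,\qquad0\le h_j(X)\le\frac1{1+j^2\rho(X)/(120r)}\quad\text{if }1\le\rho(X)\le r. \tag{13}$$

**Step 4: size and weight of $h_j$.** Consider walks along the nonzero entries of $M$. These walks may pause, because the diagonal is positive.

An entry of $H$ vanishes unless its indices are joined by a two-step walk. Otherwise it is an affine function of the $y_t$ at the midpoints of such walks. Every monomial of $h_j$ therefore arises from a walk of $2j$ steps, by choosing one of $1$, $x_t$ and $x_{t-1}x_t$ at each of its $j$ midpoints. Hence
$$\operatorname{size}(h_j)\le V(3d^2)^j\le TB^{O(j)}. \tag{14}$$

The weights of the entries in any row of $H$ sum to at most $(2+2V/r)/3\le4B$. So $u^\top H^iu$ has weight at most $(4B)^i$. The coefficients of $f_j$ alternate in sign, which gives
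$$\|h_j\|\le f_j(-4B)\le\mathcal T_j(1+8B)\le(2+16B)^j=B^{O(j)}. \tag{15}$$

**Step 5: the filter.** Put $\lambda=\log(1/\varepsilon)$. There are three cases.

*Case $\lambda\le1$.* Take $q=h_j$ with $j=\max\{2,\lceil16\sqrt{r\lambda}\rceil\}$. By (13), $q\le1/(1+2\lambda)\le e^{-\lambda}$ whenever $1\le\rho\le r$. Since $j=O(1+L)$, the bounds follow from (14) and (15).

*Case $\lambda\ge r$.* Take $q=G_r$. By (8) and (10), its size and weight are at most $(2eB)^r$. Here $L=r$.

*Case $1<\lambda<r$.* Following Kahn, Linial and Samorodnitsky (1996), we remove small counts exactly and damp the others. Put
$$\ell=\lceil\lambda\rceil,\qquad j=\big\lceil30\sqrt{r/\ell}\,\big\rceil,\qquad q=\big(G_\ell\,h_j^{\ell}\big)^2.$$
Then $q(\varnothing)=1$, and $q=0$ when $1\le\rho\le\ell$. When $\ell<\rho=w\le r$,
$$|G_\ell|=\binom{w-1}\ell\le\Big(\frac{ew}\ell\Big)^\ell,\qquad h_j\le\frac{\ell}{7.5\,w}\le\frac\ell{e^2w}.$$
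So $0\le q\le e^{-2\ell}\le\varepsilon$.

It remains to bound size and weight. We have $j\ell=O(\sqrt{r\ell})$ and $\ell\le\sqrt{r\ell}=O(L)$. Also $\ell\log(r/\ell)\le\sqrt{r\ell}$, so
$$(2eT/\ell)^\ell=(2eB)^\ell(r/\ell)^\ell\le B^{O(L)}.$$
This bounds the size and weight of $G_\ell$. By (15), the weight of $h_j^\ell$ is at most $B^{O(L)}$.

By (14), $h_j$ has at most $\sigma$ terms, for an integer $\sigma$ with $\ell\le\sigma\le TB^{O(j)}$. Counting multisets of these terms gives
$$\operatorname{size}(h_j^\ell)\le\binom{\sigma+\ell-1}\ell\le(2e\sigma/\ell)^\ell\le(2eT/\ell)^\ell B^{O(j\ell)}\le B^{O(L)}.$$
Multiplying and squaring preserves bounds of this form. $\blacksquare$

## E Proof Theorem 2

**Upper bounds.** For arms, apply Lemma 3 with $\varepsilon=\eta$ and part 1 of Lemma 2. The number of arms of a filter is at most twice its size.

For observations, apply Lemma 3 with $\varepsilon=\eta^2$, which multiplies $L$ by at most $\sqrt2$. Then apply part 3 of Lemma 2, noting that $p\delta-\eta^2(1-p)=p\delta(1-\eta)$.

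**Lower bounds.** For an integer $k\geq1$, a *$(k,\mu)$-witness* on a finite set is a function $\omega$ on its subsets such that
$$\omega(\varnothing)=1,\qquad\sum_{X\neq\varnothing}|\omega(X)|\le\mu,\qquad\hat\omega(S)=0\ \text{ for }|S|<k.$$
The next lemma adapts the random restriction argument described by Chattopadhyay, Dahiya and Lovett (2025).

**Lemma 5 (From a witness to lower bounds).** *Suppose there is a $(k,\mu)$-witness on $[r]$ with $\mu<1/\eta$. Then*
$$m^*(\delta)\ge B^k,\qquad n^*(\delta)\ge\max\{0.9B^k,\ cB^{2k}\},$$
*where $c>0$ depends only on $p$, $\delta$ and $\mu$.*

*Proof.* Since $\delta<2$ and $\mu<1/\eta$, we can choose
$$p\delta/2<a<\min\{p,\ (1-p)/(2\mu)\}.$$
Transport the witness to $[T]$ by a uniformly random injection $\iota:[r]\to[T]$, and extend it by zero. The result $\omega_\iota$ is supported on sets with at most $r$ elements, and hence with at most $r$ spells.

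If $\hat\omega_\iota(S)\neq0$, then $|S|\ge k$ and $S$ lies in the range of $\iota$. For each fixed $S$, therefore,
$$\mathbb P[\hat\omega_\iota(S)\ne0]\le(r/T)^k=B^{-k},\qquad|\hat\omega_\iota(S)|\le\mu. \tag{16}$$

Suppose $|\mathcal Z|<B^k$. A union bound gives injections $\iota_0$ and $\iota_1$ such that $\hat\omega_{\iota_0}(z)=\hat\omega_{\iota_1}(z^c)=0$ for all $z\in\mathcal Z$. Lemma 4 with $\phi_i=a\omega_{\iota_i}$ yields $W(\mathcal Z)\ge2a/p>\delta$.

For observations, take $\phi_1=\phi_0=a\,\mathbb E_\iota[\omega_\iota]$. By (16), every arm has $\Delta_z\le2a\mu B^{-k}\le B^{-k}$. Also $\gamma\ge1-p-2a\mu>0$. Lemma 4 completes the proof. $\blacksquare$

Witnesses can be built from univariate weights. Let $\psi$ be a function on $\{0,\dots,n\}$ with $\psi(0)=1$. Suppose $\sum_w\psi(w)f(w)=0$ for every polynomial $f$ of degree below $k$. On subsets of $[n]$, put
$$\omega(X)=\psi(|X|)\Big/\binom n{|X|},\qquad\text{so that}\qquad\hat\omega(S)=\sum_w\psi(w)\binom w{|S|}\Big/\binom n{|S|}. \tag{17}$$
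This is a $(k,\mu)$-witness with $\mu=\sum_{w\ge1}|\psi(w)|$.

**Lemma 6 (Witnesses).** *For every $\lambda>0$, there is a $(k,e^\lambda)$-witness on $[r]$ with $k\ge\frac18\min\{r,\sqrt{r\lambda}\}$.*

*Proof.* This is a dual form of known degree bounds. We use the nodes of Bun and Thaler (2013), who extend Špalek (2008).

For integers $n\ge1$ and $a\ge3$, put $m=\lfloor\sqrt{n/a}\rfloor$ and $U=\{0,1\}\cup\{aj^2:1\le j\le m\}$. Define
$$\psi(w)=\frac{a^m(m!)^2}{\prod_{v\in U\setminus\{w\}}(v-w)}\qquad(w\in U),$$
and $\psi=0$ elsewhere. These are scaled divided-difference weights on $m+2$ nodes, so they annihilate polynomials of degree at most $m$.

Direct calculation gives $\psi(0)=1$ and
$$|\psi(1)|=\prod_{j=1}^m\Big(1-\frac1{aj^2}\Big)^{-1}\le\frac a{a-2},$$
$$|\psi(aj^2)|=\frac{2(m!)^2}{(aj^2-1)(m-j)!\,(m+j)!}\le\frac2{(a-1)j^2}.$$
Since $\sum_j j^{-2}<2$, equation (17) gives a witness on $[n]$ with
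$$k=m+1>\sqrt{n/a},\qquad\mu=1+\frac6{a-2}. \tag{18}$$

If $\lambda<2$, take $n=r$ and $a=\lceil6/\lambda\rceil+2\le12/\lambda$. Then $\mu\le1+\lambda\le e^\lambda$ and $k>\sqrt{r\lambda/12}$.

If $\lambda\ge2$, put $\ell=\min\{r,\lfloor\lambda/2\rfloor\}$. Take $\ell$ disjoint blocks $I_1,\dots,I_\ell\subseteq[r]$, each of size $n=\lfloor r/\ell\rfloor\ge r/(2\ell)$. Let $\omega_i$ be the witness (18) on $I_i$ with $a=8$.

Set $\omega(X)=\prod_i\omega_i(X\cap I_i)$ if $X\subseteq\bigcup_iI_i$, and $\omega(X)=0$ otherwise. Its total absolute mass is at most $3^\ell\le e^\lambda$. The function $\hat\omega$ factorizes in the same way, so it vanishes unless $S$ has at least $m+1$ elements in every block. We may therefore take
$$k=\ell(m+1)\ge\tfrac14\sqrt{r\ell}\ge\tfrac18\min\{r,\sqrt{r\lambda}\}.\qquad\blacksquare$$

To finish, apply Lemma 6 with $\lambda=\frac12\log(1/\eta)$. Then $e^\lambda<1/\eta$ and $k\ge\max\{1,L/12\}$. Lemma 5 gives
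$$m^*(\delta)\ge B^{L/12},\qquad n^*(\delta)\ge0.9B^k\ge B^{k/2}\ge B^{L/24}.$$
Proposition 1 gives $m^*(\delta)\ge T$.

Finally, apply Lemma 4 with $\phi_1(X)=\phi_0(X)=a1\{X=\varnothing\}$ and $a=\min\{p,0.9p\delta\}$. The effects differ by more than $\delta$, and $\Delta_z\le a$ for every arm. Hence $n^*(\delta)\ge1/(p\delta)$. $\blacksquare$

## F Proof Theorem 3

Write $e_k=e_k(r)$.

**Lower bounds.** Every polynomial $f$ of degree below $k$ satisfies
$$|f(0)|\le\frac1{e_{k-1}}\max_{w\in\{1,\dots,r\}}|f(w)|.$$
By the Hahn–Banach theorem, there are numbers $a_1,\dots,a_r$ with $\sum_w|a_w|\le1/e_{k-1}$ and $f(0)=\sum_wa_wf(w)$ for all such $f$.

Apply (17) with $\psi(0)=1$ and $\psi(w)=-a_w$. This gives a $(k,1/e_{k-1})$-witness on $[r]$. Since $1/e_{k-1}<1/\eta$, Lemma 5 yields $m^*(\delta)\ge(T/r)^k$ and $n^*(\delta)\ge c(T/r)^{2k}$.

**Upper bound on observations.** Let $f$ attain $e_k$, and put $q=f(\rho)$. This is an $e_k$-filter. By (9), its size and weight are $O(T^k)$. Since $p\delta>e_k(1-p)$, part 3 of Lemma 2 gives $n^*(\delta)=O(T^{2k})$.

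**Upper bound on arms.** The filter $q$ can be negative, so we add $T$ arms that nearly identify $\pi_F$.

A set with at most $r$ spells is a union of $r$ possibly empty intervals. There are thus at most $(T+1)^{4r}$ types $(A,N)$.

Draw $z_1,\dots,z_T$ independently and uniformly. By (6), Hoeffding's inequality and a union bound, the probability that some type violates
$$\Big|\frac1T\sum_{i=1}^T(-1)^{|D(z_i)\triangle z_i|}-1\{A=N=\varnothing\}\Big|\le T^{-1/3}$$
is at most $2(T+1)^{4r}\exp(-T^{1/3}/2)$. This is below one for large $T$. Fix arms for which no type violates the inequality, and add them to the arms of $q$.

The resulting design has $O(T^k)$ arms. Two populations that are equivalent under it satisfy $|\pi_F-\pi_F'|\le2T^{-1/3}$. By part 2 of Lemma 2, they also satisfy $|\pi_F\theta-\pi_F'\theta'|\le e_k(1-p)$. Since $|\theta'|\le1$ and $\pi_F\ge p$,
$$|\theta-\theta'|\le\frac{e_k(1-p)+2T^{-1/3}}p.$$
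The right side is below $\delta$ for large $T$, because $e_k<\eta$. $\blacksquare$
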